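# The Complexity of Person-by-Person Optimality with One Bell State

Claude

*Autonomous unpublished manuscript*

## Abstract

Baruah, Teli and Kulkarni showed that the CHSH game and their dynamic variant of it, played with a Bell state, always have a person-by-person optimal pair of projective (rank-one) strategies. We ask whether such a pair exists in every two-player team with an XOR cost, and whether it can be found. Under a static information structure it always exists. We prove that finding one, to an accuracy specified in binary, is PLS-complete. More generally, for every fixed $r$, it is PLS-complete to find such an approximate mutual best response for a bilinear form $\sum M_{xy}\,u_x\cdot v_y$ in unit vectors of $\mathbb R^r$. Under a dynamic information structure the pair need not exist, even for the CHSH cost, once the channel noise depends on the source. Deciding existence is $\exists\mathbb R$-complete, and is NP-hard at a fixed constant accuracy. Both hardness results hold when the first player's action reaches the second only as one bit through a fixed binary symmetric channel.

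## 1 Introduction

A Bell inequality can be read as a team problem, in which two players with different information minimize a common cost. Team theory has two standard solution concepts [1]. A pair of strategies is *team optimal* if it minimizes the cost. It is *person-by-person optimal* if neither player can lower the cost alone. The second concept is also familiar in quantum information, where it describes the fixed points of the see-saw method of alternating best responses [2].

Baruah, Teli and Kulkarni [3] studied both concepts for players who hold a fixed Bell state. They compared the *static* CHSH game with a *dynamic* version, in the spirit of Witsenhausen [4], in which the first player's action affects the second player's observation. Projective strategies lose most of their good properties in the dynamic game. One property survives: a person-by-person optimal projective pair exists for all parameter values [3, Theorem 4.4].

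Their proof exhibits the pair explicitly. For a larger team this is no longer an option, which leads to our question. *Given a team with an XOR cost and one Bell state, does a person-by-person optimal projective pair exist, and can it be computed?*

Much more is known about team optimality. It is NP-hard for classical teams [5]. For static XOR costs with unlimited entanglement it is a semidefinite program [6, 7], while the analogous optimization over unit vectors in $\mathbb R^3$ is NP-hard [8]. Best-response iteration over unit vectors has been analysed as a form of the Burer–Monteiro method. It converges sublinearly in general, and linearly near suitably nondegenerate local maxima [9].

Local solution concepts are classified by PLS, the class of polynomial local search problems [10], and its subclass CLS. Finding a locally maximal cut is PLS-complete [11], even at degree five [12]. First-order conditions on bounded convex domains lead instead to CLS [13], and this includes multilinear quadratic objectives on a cube [14]. PLS-hardness is known for stationary points on unbounded domains [15], and for second-order stationary points and local equilibria of common-interest games [16]. Those results concern general smooth objectives. Here the objective is bilinear and rotation invariant, and every best response has a closed form.

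### 1.1 Main findings

For static teams, finding an approximately person-by-person optimal projective pair is PLS-complete (Theorem 3.1). So no algorithm runs in time polynomial in the input size and $\log(1/\varepsilon)$, unless all of PLS is tractable. Moreover, although the problem is continuous, it is not in CLS unless CLS equals PLS.

The difficulty is that the solution concept is very permissive. It admits saddle points of the cost, as well as pairs whose Bloch vectors all lie in a line or a plane. A reduction must make *all* of these hard to find. It must also use the bound on the dimension, since without that bound a semidefinite program gives a solution.

Our proof exploits the saddle points themselves. A subsystem resting at a saddle responds to a small push by pushing back. We arrange that, unless the hard instance has been solved, some Bloch vector is pushed back whichever way it points. That vector cannot be a best response.

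For dynamic teams, the existence theorem of [3] depends on a symmetry of their channel. For the CHSH cost with a uniform source and source-dependent noise, we determine exactly when a pair exists (Proposition 4.1). In general, existence is complete for the existential theory of the reals, $\exists\mathbb R$, and is NP-hard at constant accuracy (Theorem 4.2). Table 1 collects the results.

### 1.2 Assumptions and limitations

As in [3], the state is one Bell state, *projective* means rank-one, and a player may deviate to any POVM. The restriction to projective pairs matters, since in a static XOR team two independent fair coins are trivially person-by-person optimal.

The static hardness result needs exponentially small accuracy. This is unavoidable, because the see-saw method reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds. The dimension $r$ is always a fixed constant.

## 2 Preliminaries

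### 2.1 XOR Teams with Varying Information Structures

An *XOR team* has finite observation sets $X,Y$. Alice observes $x\sim\pi$ and plays $a\in\{\pm1\}$. Bob observes $y$ with probability
$$\Pr(y\mid x,a)=P_0(y|x)+aP_1(y|x)$$
and plays $b\in\{\pm1\}$. The cost is $\frac12(1-f_{xy}ab)$ for given signs $f_{xy}$. The team is *static* if $P_1=0$ and *dynamic* otherwise. All data are rational and listed explicitly.

### 2.2 Strategy Classes

The players share the Bell state $\rho$, the projection onto $(|00\rangle+|11\rangle)/\sqrt2$, and choose binary POVMs $\{E_x^a\}$ and $\{F_y^b\}$. As in [3, Lemma 2.1], the joint law is
$$\pi(x)\Pr(y\mid x,a)\operatorname{Tr}[(E_x^a\otimes F_y^b)\rho].$$
With $\boldsymbol\sigma$ the vector of Pauli matrices, write
$$E_x^+-E_x^-=u_x^0I+u_x\cdot\boldsymbol\sigma,\qquad (F_y^+-F_y^-)^{\mathsf T}=v_y^0I+v_y\cdot\boldsymbol\sigma .$$
Positivity means $|u_x^0|+|u_x|\le1$ and $|v_y^0|+|v_y|\le 1$. A strategy is *projective* if its scalars vanish and its vectors have unit length.

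Summing over $a,b$, the expected cost $J$ satisfies
$$1-2J=\sum_{x,y}M_{xy}\,(u_x^0v_y^0+u_x\cdot v_y)+\sum_y\alpha_yv_y^0, \tag{1}$$
where
$$M_{xy}=\pi(x)f_{xy}P_0(y|x),\qquad \alpha_y=\sum_x\pi(x)f_{xy}P_1(y|x).$$
We call $1-2J$ the *bias*. Every rational matrix with $\sum|M_{xy}|=1$ arises from a static team.

**Definition 2.1.** A pair is *$\varepsilon$-person-by-person optimal* if neither player can lower $J$ by more than $\varepsilon$ by changing their own POVMs. We omit $\varepsilon$ when it is zero.

**Lemma 2.1.** For a projective pair, let $h_x=\sum_yM_{xy}v_y$ and $h_y=\sum_xM_{xy}u_x$. The largest increases of the bias available to Alice and to Bob are, respectively,
$$\sum_x\big(|h_x|-u_x\cdot h_x\big),\qquad \sum_y\big(\max\{|h_y|,|\alpha_y|\}-v_y\cdot h_y\big).$$

*Proof.* Maximize (1) separately for each observation of the deviating player. ∎

In a static team $\alpha=0$. Hence any maximizer of $\sum M_{xy}u_x\cdot v_y$ over unit vectors is person-by-person optimal.

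### 2.3 Networks

A *network* consists of *spins* divided into two sides, symmetric couplings $M_{ij}$ between opposite sides, and constants $c_i\in\mathbb R^r$. It has *type $(r,k)$* if all constants lie in $V_k=\operatorname{span}(e_1,\dots,e_k)$.

A configuration assigns a unit vector $s_i\in\mathbb R^r$ to each spin. The *field* on spin $i$ is $h_i=c_i+\sum_jM_{ij}s_j$. The spin is *$\varepsilon$-stable* if $|h_i|-s_i\cdot h_i\le\varepsilon$, and *stable* if this holds with $\varepsilon=0$. A configuration is $\varepsilon$-stable if all its spins are. We use two elementary facts.

- **(S1)** If $s$ is $\varepsilon$-stable for $h$, then $s\cdot h\ge-\varepsilon$ and $\big|h-|h|s\big|\le\sqrt{2\varepsilon|h|}$.
- **(S2)** Moving $h$ by at most $\delta$ changes $|h|-s\cdot h$ by at most $2\delta$.

For a unit vector $s$, put $T_s=I-ss^{\mathsf T}$. We write $\operatorname{grad}_i$ for the gradient along the $i$th factor of a product of spheres.

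## 3 Static Information Structure

**Theorem 3.1.** The following problem is PLS-complete: given a static XOR team and a rational $\varepsilon>0$ in binary, find an $\varepsilon$-person-by-person optimal projective pair with rational Bloch vectors.

By Lemma 2.1, an $\varepsilon$-person-by-person optimal pair is a $2\varepsilon$-stable configuration. Conversely, an $\varepsilon/(|X|+|Y|)$-stable configuration is an $\varepsilon$-person-by-person optimal pair. After rescaling $M$, Theorem 3.1 is therefore the case $r=3$ of the following.

**Theorem 3.2.** Fix $r\ge1$. Given a rational network in $\mathbb R^r$ without constants and a rational $\varepsilon>0$ in binary, finding a rational $\varepsilon$-stable configuration is PLS-complete.

We reduce from the following form of local Max-Cut. The input is a symmetric integer $n\times n$ matrix $W$ with zero diagonal and at most five nonzero entries in each row. For $\sigma\in\{\pm1\}^n$, the index $i$ is *unhappy* if $\sigma_i(W\sigma)_i<0$. A *solution* is a $\sigma$ with no unhappy index. Finding one is PLS-complete [12, Theorem 2].

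Put $H=2W+I$ and $S=\sum_{i,j}|H_{ij}|$. All principal minors of $H$ are odd. The number $\sigma_i(H\sigma)_i$ is odd, and it is negative exactly when $i$ is unhappy.

**Definition 3.1.** A rational network with a tolerance $\varepsilon>0$ and a list of $n$-tuples of spins *encodes* $W$ if the following holds. In every $\varepsilon$-stable configuration, some listed tuple $(s_1,\dots,s_n)$ satisfies $\sigma_i\,s_i\cdot e_1>0$ for all $i$, for some solution $\sigma$. We write $\mathrm{Enc}(r,k)$ for the statement that an encoding of type $(r,k)$ can be computed from $W$ in polynomial time.

The constants of an encoding can always be moved to one side. To remove a constant $c_i=\sum_jc_{ij}e_j$, couple spin $i$, with weight $c_{ij}$, to a new spin $s$ with constant $Ke_j$, for each $j\le k$. If $s$ is 1-stable, (S2) gives $K(1-s\cdot e_j)\le1+2|c_{ij}|$. For a large $K$ of polynomial bit length, and half the tolerance, we again have an encoding.

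We first prove $\mathrm{Enc}(k,k)$ for every $k$. We then remove the constants, one direction at a time.

### 3.1 Collinear Configurations

The next construction breaks ties by small weights, a device also used in [12].

**Proposition 3.3.** $\mathrm{Enc}(1,1)$ holds.

*Proof.* Put $\sigma_1,\dots,\sigma_n$ on one side, and let $\theta=1/(4n^2S)$. For each $i<j$ with $W_{ij}\ne0$, put on the other side a spin $m_{ij}$ with field
$$|W_{ij}|\sigma_i+W_{ij}\sigma_j+\theta(H\sigma)_i .$$
This field has modulus at least $\theta$. In a $\theta$-stable configuration, $m_{ij}$ therefore equals its sign. Checking whether or not the first two terms cancel gives
$$m_{ij}=\begin{cases}\operatorname{sgn}(W_{ij})\,\sigma_j&\text{if $i$ is unhappy,}\\ \sigma_i&\text{otherwise.}\end{cases}$$

Suppose $l$ is the smallest unhappy index. Apart from the $\theta$-terms, the field on $\sigma_l$ is
$$\sum_{i<l}W_{il}m_{il}+\sum_{j>l}|W_{lj}|m_{lj}=(W\sigma)_l.$$
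The $\theta$-terms contribute at most $1/4$. Since $\sigma_l(W\sigma)_l\le-1$, the spin $\sigma_l$ is not $\theta$-stable. ∎

### 3.2 Networks with Constants in Every Direction

A *gadget* is a network with distinguished spins, called *terminals*, all on one side. Its other spins are *internal*. When gadgets are joined at their terminals, their fields add.

Our gadgets have bounded size, so the next lemma lets us design them by limiting arguments.

**Lemma 3.4.** Fix the spins, sides and terminals of a gadget. Let $p$ collect its couplings, the coordinates of its constants, and finitely many auxiliary real numbers. Let $\mathcal C(\delta,p,s)$ be a semialgebraic condition over $\mathbb Q$ that is open in $(p,s)$ for each $\delta$.

Suppose that for every $\delta>0$ there is a $p$ for which $\mathcal C$ holds in all configurations $s$ with stable internal spins. Then, from a rational $\delta>0$, one can compute in polynomial time rational $p$ and $\varepsilon>0$ for which $\mathcal C$ holds whenever the internal spins are $\varepsilon$-stable.

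(Proof in Appendix A.1.)

Fix $k\ge2$. Consider a function $\Psi(z,t)=F(z)+t\cdot G(z)$ of unit vectors $z_1,\dots,z_m,t\in\mathbb R^k$. A gadget of type $(k,k)$ with these terminals *$\delta$-realizes* $\Psi$ if, whenever its internal spins are stable,
$$|T_{z_i}h_{z_i}-\operatorname{grad}_i\Psi|<\delta\quad\text{for all }i,\qquad |h_t-G(z)|<\delta. \tag{2}$$
We call $\Psi$ *realizable* if gadgets of bounded size $\delta$-realize it for every $\delta>0$.

Only the tangential fields on the $z_i$ are controlled in (2). Their radial fields may be very large, in which case every critical point in $z$ is stable. The field on $t$ is controlled in full.

**Lemma 3.5.** If $F$ and $G$ are polynomial, then $F+t\cdot G$ is realizable.

(Proof in Appendix A.2.)

For $z\in(S^{k-1})^n$, put $\xi_i=z_i\cdot e_1$ and
$$F(z)=\tfrac12\,\xi^{\mathsf T}H\xi.$$
Let $\phi_i(\xi)$ be the multilinear extension of the indicator that $i$ is unhappy. It involves at most six variables and maps the cube into $[0,1]$. Put $\Delta=S^n$ and $\Lambda=10S\Delta$, and define a tangent vector field by
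$$D_i(z)=T_{z_i}\big(\Lambda^ie_1+\phi_i(\xi)e_2\big).$$
Write $DF$ for the derivative of $F$ along $D$, and $D^2F=D(DF)$. This one field is a direction of positive curvature at every unwanted critical point.

**Lemma 3.6.** One can compute in polynomial time a rational $\zeta\in(0,1)$ with the following property. If $|\operatorname{grad}_iF(z)|\le\zeta$ for all $i$, then either $\operatorname{sgn}\xi$ is a solution or $D^2F(z)\ge\frac12$.

(Proof in Appendix A.3.)

**Proposition 3.7.** $\mathrm{Enc}(k,k)$ holds for every $k\ge2$.

*Proof.* Take $k$ tuples $z^1,\dots,z^k$ and one further spin $t=(t_1,\dots,t_k)$. Compute a number $C\ge1$, of polynomial bit length, that bounds $\sum_i|D_i|$ and every $|\operatorname{grad}_iDF|$. Set $\eta=\zeta/(2C)$, $\delta=\eta^2/(4k)$, and
$$\Psi=\sum_{j=1}^k\big(F(z^j)+\eta\,t_j\,DF(z^j)\big).$$

This is a sum of polynomially many monomials of bounded degree. Up to renaming spins and positive scaling, only finitely many signed monomials can occur. Apply Lemmas 3.5 and 3.4 to each, with sufficient accuracy, then scale and join the gadgets. By (2) and (S1), we obtain in polynomial time a network and a tolerance $\varepsilon$ such that in every $\varepsilon$-stable configuration
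$$\big|\operatorname{grad}_i(F+\eta t_jDF)(z^j)\big|\le\delta\quad\text{for all }i,j, \tag{3}$$
$$\eta\sum_jt_j\,DF(z^j)\ge-\delta. \tag{4}$$

By (3), $|\operatorname{grad}_iF(z^j)|\le\delta+\eta C\le\zeta$. Suppose that no tuple gives a solution. Then $D^2F(z^j)\ge\frac12$ for all $j$, by Lemma 3.6. Pairing (3) with $D$ gives
$$|DF(z^j)+\eta t_jD^2F(z^j)|\le C\delta .$$
Since $\sum_jt_j^2=1$ and $\eta C\le1$, it follows that
$$\eta\sum_jt_j\,DF(z^j)\le-\frac{\eta^2}2+k\delta=-\frac{\eta^2}{4}<-\delta.$$
This contradicts (4). ∎

### 3.3 Removing the Constants

A team supplies no constants, so the coordinate directions must be built from spins. This cannot always succeed, because a network without constants always has a collinear stable configuration. The next gadget is useful whether or not it succeeds. Either it produces a new direction, or it drives its terminal into the span of the old ones.

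**Lemma 3.8.** Fix $1\le k<r$, and let $Q$ be the projection onto $V_k^\perp$. For every $\delta>0$ there are numbers $A,B$ and a gadget of type $(r,k)$ with the following property. The gadget has one terminal $t$ and $2k+1$ internal spins, one of which is called $g$. Whenever its internal spins are stable, either

1. $|h_t+Qt|<\delta$, or
2. $Ag-Be_1$ is at distance less than $\delta$ from a unit vector of $V_k^\perp$.

(Proof in Appendix A.4.)

**Proposition 3.9.** For $1\le k<r$, $\mathrm{Enc}(k,k)$ and $\mathrm{Enc}(r,k+1)$ together imply $\mathrm{Enc}(r,k)$.

*Proof.* Let $N_1$ and $N_2$ be the two encodings, with tolerances $\varepsilon_1,\varepsilon_2\le1$. Assume the constants of $N_2$ lie on one side. Let $L\ge1$ bound $|c_i|+\sum_j|M_{ij}|$ in both networks.

Choose $K$ so that $q:=\sqrt{(L+2)/K}\le\varepsilon_1/(6L)$. Then choose $\delta$ with $K\delta\le\varepsilon_1/6$ and $L\delta\le\varepsilon_2/4$. By Lemma 3.4, compute a rational version of the gadget of Lemma 3.8, including $A$ and $B$, with tolerance $\varepsilon_0$.

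Regard $N_1$ as a network in $\mathbb R^r$. For each of its spins $s$, add two pieces.

- A copy of the gadget, scaled by $K$, with terminal $s$. Call its distinguished spin $g_s$.
- A copy of $N_2$, scaled by $\nu>0$, with $e_{k+1}$ replaced by $Ag_s-Be_1$ in its constants. The side carrying these constants is placed opposite $g_s$.

The result has type $(r,k)$. List the tuples of $N_1$ and of all copies of $N_2$. Choose $\nu$ so that a copy of $N_2$ contributes at most $K\varepsilon_0/4$ to the field on its $g_s$. Finally, choose
$$\varepsilon\le\min\{1,\ K\varepsilon_0/2,\ \nu\varepsilon_2/2\}\quad\text{with}\quad\sqrt{2\varepsilon(L+K+1)}\le\varepsilon_1/6 .$$
All these numbers can be taken rational and of polynomial bit length.

Consider an $\varepsilon$-stable configuration. By (S2), the internal spins of each gadget are $\varepsilon_0$-stable for the unscaled gadget alone. So each gadget satisfies one of the two alternatives.

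**Case 1: some gadget satisfies alternative 2.** Let $e$ be the corresponding unit vector of $V_k^\perp$. By (S2), the attached copy of $N_2$ is $\varepsilon_2$-stable with $e$ in place of $e_{k+1}$. Apply an orthogonal map that fixes $V_k$ and sends $e$ to $e_{k+1}$. It preserves inner products with $e_1$, so this copy yields a solution.

**Case 2: every gadget satisfies alternative 1.** A spin $s$ of $N_1$ then has field
$$h=f-KQs+\chi,$$
where $f$ comes from $N_1$, $|f|\le L$ and $|\chi|<\varepsilon_1/6$. Since $s\cdot h\ge-1$, we get $K|Qs|^2\le L+2$, that is, $|Qs|\le q$.

Put $P=I-Q$ and $\bar s=Ps/|Ps|$. Let $\bar f$ be the field of $N_1$ computed from the spins $\bar s$. Then
$$|\bar f-Pf|\le Lq\le\frac{\varepsilon_1}6,\qquad|Pf-Ph|\le\frac{\varepsilon_1}6,\qquad\big|Ph-|h|Ps\big|\le\frac{\varepsilon_1}6,$$
the last by (S1). So $\bar f$ is within $\varepsilon_1/2$ of a nonnegative multiple of $\bar s$. By (S2), the spins $\bar s$ form an $\varepsilon_1$-stable configuration of $N_1$ in $\mathbb R^k$. Since $\bar s\cdot e_1$ and $s\cdot e_1$ have the same sign, we obtain a solution. ∎

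*Proof of Theorem 3.2.* Propositions 3.3, 3.7 and 3.9 give $\mathrm{Enc}(r,1)$ by downward induction on $k$. There are $r-1$ steps, so the construction is polynomial for fixed $r$.

Move the constants to one side, and replace $e_1$ in them by a new spin $v_0$ on the other side. No constants remain. Given an $\varepsilon$-stable configuration, an orthogonal map sending $v_0$ to $e_1$ turns it into an $\varepsilon$-stable configuration of the encoding. Hence $(\operatorname{sgn}s_i\cdot v_0)_i$ is a solution for some listed tuple, which we find by testing them all. This proves hardness.

For membership, restrict the spins to signed stereographic images of a fine rational grid. These are unit vectors of polynomial bit length, among which an $\varepsilon/2$-stable response to any field that occurs can be computed in polynomial time. A move replaces one spin by this response, provided that $\sum M_{xy}u_x\cdot v_y$ increases by at least $\varepsilon/2$. This defines a problem in PLS, and a configuration with no move is $\varepsilon$-stable. ∎

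## 4 Dynamic Information Structure

By Lemma 2.1, a projective pair is person-by-person optimal exactly when it is stable and $|h_y|\ge|\alpha_y|$ for all $y$. These inequalities can exclude every stable configuration.

### 4.1 The CHSH Cost

Take the dynamic game of [3] with a uniform source, but let the noise depend on the source. Thus $x\in\{0,1\}$ is uniform, $f_{xy}=(-1)^{xy}$, and
$$\Pr(y\mid x,a)=\tfrac12\big(1+a\,\kappa_x(-1)^{x+y}\big),\qquad\kappa_x\in[-1,1].$$
The channel of [3] is the case $\kappa_0=\kappa_1$.

**Proposition 4.1.** This team has a person-by-person optimal projective pair if and only if $|\kappa_0|=|\kappa_1|$ or $|\kappa_0|+|\kappa_1|\le\sqrt2$.

*Proof.* Here $\alpha_0=(\kappa_0-\kappa_1)/4$ and $\alpha_1=-(\kappa_0+\kappa_1)/4$. Bob's fields are $(u_0\pm u_1)/4$, and they are orthogonal.

Consider a stable configuration. If both of Bob's fields are nonzero, then $v_0\perp v_1$. Alice's fields $(v_0\pm v_1)/4$ are then nonzero and orthogonal, so $u_0\perp u_1$. Both of Bob's fields thus have length $\sqrt2/4$. Otherwise their lengths are $(\frac12,0)$ or $(0,\frac12)$.

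All three patterns occur: take the optimal CHSH pair, or $u_0=\pm u_1=v_0=v_1$. Comparing the three patterns with $(|\alpha_0|,|\alpha_1|)$ proves the claim. ∎

For example, no pair exists if the channel errs with probability $0.10$ when $x=0$ and $0.15$ when $x=1$.

### 4.2 General XOR Costs

**Theorem 4.2.**

1. Deciding whether a dynamic XOR team has a person-by-person optimal projective pair is $\exists\mathbb R$-complete.
2. There is a constant $\varepsilon_*>0$ for which it is NP-hard to distinguish teams that have such a pair from teams that have no $\varepsilon_*$-person-by-person optimal projective pair.

Both statements hold when Bob observes only a label unaffected by Alice's action, together with one bit sent through a binary symmetric channel with error probability $1/7$.

An *angle system* is a list of constraints on unit vectors $v_j\in\mathbb R^3$. Each has the form $v_i\cdot v_j=0$ or $v_i\cdot v_j=7/25$, with $i\ne j$. To each constraint we associate two linear forms, its *rows*:
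$$v_i\cdot v_j=0:\quad 3v_i+4v_j,\ \ 4v_i-3v_j;\qquad\quad v_i\cdot v_j=\tfrac7{25}:\quad4v_i+4v_j,\ \ 3v_i-3v_j.$$
When $v_i\cdot v_j=s$, the lengths of the two rows add up to
$$\sqrt{25+24s}+\sqrt{25-24s}\qquad\text{and}\qquad4\sqrt{2+2s}+3\sqrt{2-2s},$$
respectively. By Cauchy–Schwarz each sum is at most 10, with equality exactly when the constraint holds. Call the shortfall from 10 the *defect* of the constraint.

**Lemma 4.3.** Solvability of angle systems is $\exists\mathbb R$-hard. There is also a constant $\gamma_*>0$ for which it is NP-hard to distinguish solvable systems from systems in which every assignment has average defect greater than $\gamma_*$.

(Proof in Appendix A.5.)

*Proof of Theorem 4.2.* For membership in $\exists\mathbb R$, write the conditions as $h_x=\lambda_xu_x$ and $h_y=\lambda_yv_y$, with unit vectors, $\lambda_x\ge0$ and $\lambda_y\ge|\alpha_y|$.

For hardness, take an angle system with $m$ constraints. Let $N_{xj}$ be the coefficient of $v_j$ in row $x$, and let $d_j$ count the constraints containing $j$. Nature draws $(x,j)$ with probability $|N_{xj}|/(14m)$, and the sign in the cost is $f=\operatorname{sgn}N_{xj}$. Alice observes $x$. Bob observes $(j,\omega)$, where $\omega=fa$ with probability $6/7$ and $\omega=-fa$ otherwise. Then
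$$M_{x,(j,\omega)}=\frac{N_{xj}}{28m},\qquad\alpha_{(j,\omega)}=\frac{5\omega d_j}{28m}.$$

Suppose the system has a solution. Put $v_{(j,\omega)}=v_j$, and let $u_x$ be the normalized row $x$. Alice's spins are stable. Each constraint containing $i$ contributes $5v_i$ to $\sum_xN_{xi}u_x$, because
$$\tfrac35(3v_i+4v_j)+\tfrac45(4v_i-3v_j)=5v_i=\tfrac52(v_i+v_j)+\tfrac52(v_i-v_j).$$
The same computation applies to its other endpoint. Hence $h_{(j,\omega)}=|\alpha_{(j,\omega)}|\,v_j$, and the pair is person-by-person optimal.

Conversely, Bob can always obtain bias $5/7$ by playing $b=\omega$. So an $\varepsilon$-person-by-person optimal projective pair has bias at least $5/7-2\varepsilon$. By (1), its bias is at most
$$\frac57-\frac{\gamma_++\gamma_-}{28},$$
where $\gamma_\omega$ is the average defect of the assignment $(v_{(j,\omega)})_j$. Thus some $\gamma_\omega\le28\varepsilon$. Taking $\varepsilon=0$ proves the first statement, and taking $\varepsilon_*=\gamma_*/28$ proves the second. ∎

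| Person-by-person optimal projective pair | Static | Dynamic |
|---|---|---|
| Existence | Always | Can fail for the CHSH cost; $\exists\mathbb R$-complete to decide |
| Constant accuracy | Found in $O(1/\varepsilon)$ see-saw rounds | NP-hard for a fixed $\varepsilon_*$ |
| Accuracy in binary | PLS-complete to find | NP-hard |

*Table 1. Summary for XOR teams with one Bell state.*

## 5 Discussion

The static problem is hard because the entanglement is limited. With unlimited entanglement, semidefinite programming gives Tsirelson vectors that are team optimal to exponential accuracy in polynomial time. With one Bell state, even a projective mutual best response is PLS-hard to find. The case $r=2$ of Theorem 3.2 gives the same conclusion for real measurements. The cases $r=2,3$ also cover classical XY and Heisenberg spins aligned with their local fields.

We have not treated the larger class in which each effect may also be $0$ or $I$. Person-by-person optimal pairs in that class exist under both information structures, and the complexity of finding them remains open. It would also be interesting to let $r$ grow with the instance, and to know whether Theorem 4.2 persists for channels arbitrarily close to pure noise.

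## 6 Conclusion

For XOR teams with one Bell state, the information structure determines what kind of problem projective person-by-person optimality is. In static teams a solution is guaranteed, but finding it to high accuracy is as hard as any polynomial local search problem. One noisy bit from the first player removes the guarantee, and makes existence as hard as solving polynomial equations over the reals.

## Appendix A: Proofs of Lemmas

### A.1 Lemma 3.4

Let $U_\delta$ be the set of pairs $(p,\varepsilon)$, with $\varepsilon>0$, that satisfy the conclusion. Let $p_0$ be given by the hypothesis. Every pair sufficiently close to $(p_0,0)$, with $\varepsilon>0$, lies in $U_\delta$. Otherwise, by compactness, a sequence of violating configurations would converge. Its limit would have stable internal spins for $p_0$, and would violate $\mathcal C$ because $\mathcal C$ is open. So $U_\delta$ has nonempty interior.

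By the Tarski–Seidenberg theorem, $U_\delta$ is defined by one fixed quantifier-free formula in $(\delta,p,\varepsilon)$. For a fixed number of variables, cylindrical algebraic decomposition runs in polynomial time and provides a rational sample point in every full-dimensional cell [17]. Substitute $\delta$, decompose, and test these sample points. One of them lies in $U_\delta$. ∎

### A.2 Lemma 3.5

We use strongly pinned internal spins to mediate interactions, as in the perturbative gadgets of Hamiltonian complexity [18].

Realizability is preserved by sums, positive multiples, additive constants, identification of two $z$-terminals, and an orthogonal map applied to all arguments at once. Linear functions are realized by constants on the terminals. Let $\mathcal L$ be the linear space of functions $\Psi$ for which both $\Psi$ and $-\Psi$ are realizable. On a finite-dimensional subspace of $\mathcal L$ the size bound is uniform, as one sees by expanding in a basis.

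For a unit vector $e$ and $w=z_1+\dots+z_d$, expand
$$|e+\tau w|=\sum_{j\ge0}\tau^jp_j(w),\qquad\frac{e+\tau w}{|e+\tau w|}=\sum_{j\ge0}\tau^j\nabla p_{j+1}(w).$$
Here $p_j$ is homogeneous of degree $j$, with $p_1=e\cdot w$ and $p_2=\frac12|T_ew|^2$. No $p_j$ vanishes identically: for $e=e_1$ and $j\ge2$, the coefficient of $w_1^{j-2}w_2^2$ is $(-1)^j/2$.

A stable internal spin with nonzero field $h$ exerts on its neighbours the Euclidean gradient of $|h|$. This gives two rules.

**(A)** *If $p_1(w),\dots,p_{j-1}(w)\in\mathcal L$, then $p_j(w)$ is realizable.*

Use one spin with field $\tau^{-j}(e+\tau w)$, cancel the lower terms to accuracy $\tau$, and let $\tau\to0$.

**(B)** *If $p_j(w)\in\mathcal L$ for $j\le2d$, and $t\cdot\nabla p_j(w)\in\mathcal L$ for $j\le d$, then $t\cdot\nabla p_{d+1}(w)\in\mathcal L$.*

Use one spin with field $h=\tau^{-2d-1/2}(e+\tau w)\pm\tau^{-d}t$. Together with its first derivatives,
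$$|h|=\sum_{j\le2d}\tau^{j-2d-1/2}p_j(w)\pm\sum_{j\le d}\tau^{j-d}\,t\cdot\nabla p_{j+1}(w)+O(\tau^{1/2}).$$
Cancel every displayed term except the last term of the second sum, and let $\tau\to0$.

**Step 1: reflections.** Rule (A) with $w=z$ and $j=2$ realizes $-(e\cdot z)^2$. Summing over an orthonormal basis of $e^\perp$ realizes $(e\cdot z)^2-1$. So $p_2(z)\in\mathcal L$, and (B) with $d=1$ gives $t\cdot T_ez\in\mathcal L$. Since $\sum_jT_{e_j}=(k-1)I$, we get $t\cdot Rz\in\mathcal L$ for every reflection $R=2T_e-I$.

**Step 2: substitution.** We show that if $\Psi$ is realizable, so is $\Psi(Rz_1,z_2,\dots,t)$.

Fix a gadget that $\delta$-realizes $\Psi$. Rename its first terminal $s$ and make it internal. Let $f$ be the field of this gadget on $s$, which is bounded. Attach a second gadget that $\delta$-realizes $K\,s\cdot Rz_1$, with $s$ in the role of $t$.

Put $c=Rz_1$. For large $K$, stability of $s$ gives
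$$s=\frac{Kc+f+\chi}{|Kc+f+\chi|},\qquad|\chi|<\delta.$$
As $K\to\infty$, both $s-c$ and $KT_cs-T_s(f+\chi)$ tend to zero uniformly. The tangential field on $z_1$ is within $\delta$ of $KT_{z_1}Rs=KRT_cs$. It is therefore within $3\delta+o(1)$ of $R(\operatorname{grad}_1\Psi)(c,z_2,\dots,t)$, which is the required gradient. The fields on the other terminals are correct to within $\delta+o(1)$.

Reflections generate $O(k)$. Hence each $z_i$ may be transformed by its own orthogonal matrix.

**Step 3: signs.** Every realizable polynomial $F(z)$ lies in $\mathcal L$. To see this, subtract its mean over the product of spheres. Its orbit under $O(k)^m$ then has Haar average zero, and spans a finite-dimensional space $E$.

If the convex cone generated by the orbit were not all of $E$, some nonzero linear functional on $E$ would be nonnegative on the orbit. Having average zero, it would vanish on the orbit, which is impossible. So $-F$ is a nonnegative combination of finitely many orbit elements, and Step 2 applies.

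**Step 4: polynomials in $z$.** Suppose $d\ge2$ and $\mathcal L$ contains all polynomials in $z$ of degree less than $d$. By (A) and Step 3, $p_d(w)\in\mathcal L$. Signed averaging over the substitutions $z_i\mapsto\pm z_i$ shows that its polarization, a multilinear form in $z_1,\dots,z_d$, lies in $\mathcal L$.

Orthogonal matrices span all matrices. So in a multilinear form we may substitute arbitrary linear maps. Take $z_i\mapsto(n_i\cdot z_i)\,a$, where $p_d(a)\ne0$ and the vectors $n_i$ are arbitrary. This gives $\prod_i(n_i\cdot z_i)\in\mathcal L$. Identifying terminals gives every monomial of degree $d$.

**Step 5: terms containing $t$.** Suppose $d\ge1$ and $t\cdot G\in\mathcal L$ whenever $\deg G<d$. By Step 4 and (B), $t\cdot\nabla p_{d+1}(w)\in\mathcal L$. Polarizing and substituting as in Step 4 gives
$$\big(t\cdot\nabla p_{d+1}(a)\big)\prod_i(n_i\cdot z_i)\in\mathcal L.$$
Choose $a$ with $\nabla p_{d+1}(a)\neq0$. A simultaneous rotation turns this vector to any direction, and the $n_i$ remain arbitrary. Identifying terminals completes the induction. ∎

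### A.3 Lemma 3.6

We have
$$|\operatorname{grad}_iF|=|(H\xi)_i|\sqrt{1-\xi_i^2},\qquad\dot\xi_i:=D\xi_i=\Lambda^i(1-\xi_i^2)-\phi_i\,\xi_i\,(z_i\cdot e_2).$$
At an exact critical point, $D^2F$ is the Riemannian Hessian evaluated on $D$:
$$D^2F=\dot\xi^{\mathsf T}H\dot\xi-\sum_j\xi_j(H\xi)_j\,|D_j|^2. \tag{5}$$
Let $\mathcal I=\{i:|\xi_i|<1\}$. For $i\in\mathcal I$ we have $(H\xi)_i=0$. For $j\notin\mathcal I$ we have $D_j=\phi_je_2$ and $\dot\xi_j=0$.

**Case 1: $\mathcal I$ is empty.** Then (5) is the sum of $-\xi_j(H\xi)_j$ over the unhappy $j$. This is at least 1 unless $\xi$ is a solution.

**Case 2: $\mathcal I$ is nonempty.** The matrix $H_{\mathcal I\mathcal I}$ is nonsingular, and all minors of $H$ have modulus at most $\Delta$. So each $\xi_i$ is rational with denominator at most $\Delta$, and $1-\xi_i^2\ge1/\Delta$ on $\mathcal I$.

Let $i=\max\mathcal I$ and $\varrho=\Lambda^{i-1}$. Then $\dot\xi_i\ge9S\varrho$. Also $|\dot\xi_j|\le2\varrho$ for $j<i$, and $\dot\xi_j=0$ for $j>i$. Since $H_{ii}=1$, (5) gives
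$$D^2F\ge\dot\xi_i^2-2S\varrho\,\dot\xi_i-4S\varrho^2-S\ge1.$$

Now suppose only that $|\operatorname{grad}_iF(z)|\le\tau^2$ for all $i$, where $\tau<1$. Let $\mathcal I=\{i:\sqrt{1-\xi_i^2}>\tau\}$, so that $|(H\xi)_i|\le\tau$ on $\mathcal I$. Define $\xi^*$ by $\xi_j^*=\operatorname{sgn}\xi_j$ off $\mathcal I$ and $(H\xi^*)_i=0$ on $\mathcal I$. Cramer's rule gives
$$\|\xi-\xi^*\|_\infty\le2nS\Delta\tau .$$
If this is less than $1/\Delta$, the bound on denominators forces $\xi^*\in[-1,1]^n$.

Move each $z_i$ along a meridian until its first coordinate is $\xi_i^*$. This yields an exact critical point $z^*$ with $|z_i-z_i^*|\le3\sqrt{|\xi_i-\xi_i^*|}$. The polynomial $D^2F$ has a computable Lipschitz constant of polynomial bit length. So a small $\tau$ of polynomial bit length ensures $|D^2F(z)-D^2F(z^*)|\le\frac12$.

Either $\xi^*$ is a solution, in which case it equals $\operatorname{sgn}\xi$, or $D^2F(z)\ge\frac12$. Take $\zeta=\tau^2$. ∎

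### A.4 Lemma 3.8

Put $\gamma=1/(2k)$. For $0<\theta\le\gamma/2$, $\beta=1-\theta$ and $\eta>0$, define
$$\Phi(g,t)=\tfrac12|T_{e_1}(g+\eta t)|^2+\tfrac\gamma2\sum_{j=2}^k|T_{e_j}g|^2+\beta\,g\cdot e_1 .$$
We first suppose that the fields on $g$ and $t$ are exactly the Euclidean gradients of $\theta\eta^{-2}\Phi$.

Stability of $g$ means $\nabla_g\Phi=\lambda g$ with $\lambda\ge0$. With $\mu=\lambda-1-(k-1)\gamma$, this reads
$$(\mu+1)g_1=\beta,\qquad(\mu+\gamma)g_j=\eta t_j\quad(2\le j\le k),\qquad\mu\,Qg=\eta\,Qt .$$
The condition $\lambda\ge0$ gives $\mu+1>-\frac12$. The first equation gives $|\mu+1|\ge\beta>\frac12$. Hence $\mu\ge-\theta$ and $g_1>0$. It follows that $|g_j|\le4k\eta$ for $2\le j\le k$.

At $\eta=0$ there are thus only two possibilities:
$$(g,\mu)=(e_1,-\theta),\qquad\text{or}\qquad(g,\mu)=\big(\beta e_1+\sqrt{1-\beta^2}\,e,\ 0\big)\ \text{ for a unit }e\in V_k^\perp .$$
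By compactness, for fixed $\theta$ all solutions approach these as $\eta\to0$, uniformly in $t$.

Near the second possibility, alternative 2 holds with $A=(1-\beta^2)^{-1/2}$ and $B=\beta A$. Near the first,
$$h_t=\theta\eta^{-1}T_{e_1}g+\theta\,T_{e_1}t=\frac\theta\mu\,Qt+\chi,\qquad|\chi|\le(4k^2+1)\theta,$$
and $\theta/\mu\to-1$. So choose $\theta$ with $(4k^2+1)\theta<\delta/2$, and then choose $\eta$ small. One of the two alternatives now always holds.

It remains to produce these fields. Two internal spins with fields $\frac12\tau^{-2}(e_j\pm\tau w)$ exert the gradient of $\frac12|T_{e_j}w|^2+O(\tau^2)$. Use $k$ such pairs, suitably scaled, with $w=g+\eta t$ for $j=1$ and $w=g$ otherwise. Add a constant on $g$ for the linear term.

As $\tau\to0$, the fields converge uniformly to those analysed above. The alternatives are open conditions, so by compactness one of them always holds for small $\tau$. ∎

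### A.5 Lemma 4.3

We use von Staudt's geometric arithmetic, as is standard in such reductions [19, 20]. NP-hardness of exact orthogonality constraints in dimension three is due to Peeters [21].

It is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ have a solution with all variables in $[\frac12,2]$ [22, Theorem 7]. Express each range condition as $(2\xi-1)(2-\xi)=s^2$, and split it into additions and multiplications. This gives equations of the forms
$$\xi=1,\qquad\xi+\xi'=\xi'',\qquad\xi\xi'=\xi''.$$
They have a solution in $[-4,4]$ in the positive case, and no real solution in the negative case.

**Coordinates.** Require $n_1,n_2,n_3$ to be orthogonal, and $n_4\cdot n_1=n_4\cdot n_2=7/25$. Then $c:=25\,n_4\cdot n_3=\pm\sqrt{527}$. Identify the affine point $(p,q)$ with the line spanned by $7p\,n_1+7q\,n_2+c\,n_3$. Thus $n_3$ is $(0,0)$, $n_4$ is $(1,1)$, and $n_1,n_2$ are the horizontal and vertical points at infinity.

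Represent projective lines by unit normals, so that incidence is orthogonality. The join of two distinct points, or the meet of two distinct lines, is then forced by two constraints. Using the line at infinity, we can draw parallels.

**Variables.** Represent $\xi$ by a vector $v_\xi\perp n_2$, standing for $(\xi,0)$. Add a vector $m_\xi\perp v_\xi$ with $m_\xi\cdot n_1=7/25$. Such a vector exists exactly when $|v_\xi\cdot n_1|\le24/25$. This excludes the point at infinity and permits every $|\xi|\le4$.

**Equations.** Horizontal and vertical lines give the points $(1,0)$, $(0,1)$ and $(\xi,1)$.

- The vertical line through $(1,1)$ meets the horizontal axis at $(1,0)$.
- The parallel through $(\xi,1)$ to the line joining $(0,1)$ and $(\xi',0)$ meets the horizontal axis at $(\xi+\xi',0)$.
- The parallel through $(\xi',0)$ to the line joining $(1,0)$ and $(0,1)$ meets the vertical axis at $(0,\xi')$. The parallel through $(0,\xi')$ to the line joining $(0,1)$ and $(\xi,0)$ meets the horizontal axis at $(\xi\xi',0)$.

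These joins and meets are nondegenerate for all real $\xi,\xi'$. Each equation is imposed by making the last line incident with the point that represents its result. This uses a bounded number of constraints per equation, and proves the first claim.

**The gap.** By the PCP theorem [23], for some $\gamma>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

For each clause, form a block of constraints. It repeats the constraints on $n_1,\dots,n_4$, imposes $\xi^2=\xi$ on the variables of the clause, and requires the product of the negated literals to vanish. Blocks share only $n_1,\dots,n_4$ and the vectors $v_\xi$ of the Boolean variables. A satisfying assignment gives a solution of the angle system.

Conversely, round $v_\xi$ to 0 if $|v_\xi\cdot n_1|<1/10$, and to 1 otherwise. In an exact solution of a block, $|v_\xi\cdot n_1|$ is $0$ or $7/24$, and the rounded values satisfy the clause. Hence the closure of the set of block configurations whose rounding violates the clause contains no exact solution. By compactness, the total defect of the block is bounded below on this set.

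There are finitely many block types, each of bounded size. In the negative case the average defect therefore exceeds a constant $\gamma_*>0$. ∎
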